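# Sharp Limits on the Opportunistic Scheduling Capacity Theorem in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A capacity theorem of Neely treats i.i.d. channel states and bounded option sets in $\mathbb R^m$ that have a measurable graph and a measurable choice function. It shows that the time averages of every causal measurable policy approach the rate region almost surely. This paper determines how far the theorem extends when $\mathbb R^m$ is replaced by a separable Banach space. It holds for all such systems if and only if the space is superreflexive. For memoryless policies the exact condition is nontrivial type, and for noncausal policies it is finite dimension. In every infinite dimensional separable space, the worst case convergence exponent is found for memoryless policies, causal policies, and policies with polynomial lookahead. Each lower bound holds at every time and on every sample path, for one system whose closed rate region is compact and arbitrarily small. The construction also gives negative answers to three problems of Kadets and Zavarzina on random sets.

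## I. Introduction

Let $(S_k)_{k=1}^\infty$ be independent and identically distributed (i.i.d.) states. On slot $k$ a controller selects a vector $X_k$ from a bounded set $C(S_k)$. Let $\Gamma$ be the *rate region*, which is the set of expectations achievable on one slot. Write $\overline X_k=\frac1k\sum_{i=1}^kX_i$. For vectors in $\mathbb R^m$, and under two measurability assumptions on $C$, Neely [1, Proposition 3] proves that every causal measurable policy satisfies

$$\lim_{k\to\infty}\operatorname{dist}(\overline X_k,\overline\Gamma)=0\quad\text{almost surely.}\tag{1}$$

The representation theorems in [1] allow decisions in any Borel space, which includes any separable Banach space $E$. Does (1) extend equally far? How does the answer depend on what the controller observes?

As in [1], observations are described by measurability constraints. Let $\mathcal G$ be a sigma algebra independent of the states, and require

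$$X_k\text{ is }\sigma\big(\mathcal G\cup\textstyle\bigcup_{j\in J_k}\sigma(S_j)\big)\text{-measurable}\quad\forall k\in\mathbb N.\tag{2}$$

A policy is *memoryless* if $J_k=\{k\}$. Its rule may still vary with $k$. A policy has *lookahead exponent* $\theta\in[0,1]$ if $J_k=\{1,\dots,k+\lfloor k^\theta\rfloor-1\}$. The causal policies are those with $\theta=0$.

Suppose $E$ is separable and infinite dimensional. Let $p_R$ and $p_M$ be the suprema of its Rademacher types and its martingale types, as defined in Section II. Put

$$\gamma=\begin{cases}1-1/p_R&\text{for memoryless policies,}\\ (1-\theta)(1-1/p_M)&\text{for lookahead exponent }\theta.\end{cases}\tag{3}$$

The main result, Theorem 1, is that $\gamma$ is the exact worst case exponent in (1) for option sets in the unit ball that satisfy the assumptions of [1]. Every policy in the class has distance at most $k^{-\gamma+o(1)}$ almost surely. Conversely, there is one system, and one deterministic policy in the class, such that

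$$\operatorname{dist}(\overline X_k,\overline\Gamma)\ge\tfrac1{100}\,k^{-\gamma}\quad\text{for every }k\text{ and every state sequence.}\tag{4}$$

In this system $\overline\Gamma$ is compact and lies in an arbitrarily small ball. It follows that the causal capacity theorem extends to precisely the superreflexive separable spaces.

The upper bound follows the martingale argument of [1]. The difficulty is the lower bound, because a martingale with large averages need not produce a policy whose averages are far from $\Gamma$. To see this, let $S_k$ be fair signs, and let $Z$ be the set of step vectors of a dyadic martingale whose steps lie in the unit ball. The option sets $C(s)=\{sz:z\in Z\}$ allow a causal controller to reproduce the martingale. However, $\Gamma$ contains $\frac12(\operatorname{conv}Z-\operatorname{conv}Z)$, and so $\operatorname{dist}(\overline X_k,\overline\Gamma)\le|\frac1k\sum_{i\le k}S_i|$ in every space. Each option offered to the causal controller also enlarges the rate region. Section III constructs options that add up to large vectors over time while contributing almost nothing to $\Gamma$.

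### A. Applications to scheduling

The results describe which convergence guarantees can be independent of the number of links. Truncating the system in (4) at any fixed time gives a finite dimensional system with the same lower bound up to that time. Thus (3) is also the best exponent that holds uniformly over the finite dimensional subspaces of $E$.

A small example shows the mechanism. Consider $m=N^n$ links, labeled in lexicographic order by the words of length $n$ on $\{1,\dots,N\}$. The links that share a prefix form a contiguous band. Let the state be uniform on $\{1,\dots,N\}$. In state $s$ the controller may serve, at unit rate, any one band whose prefix ends in $s$.

A link can be served only when the state is one of its $n$ digits. Hence $\Gamma\subseteq[0,n/N]^m$. Now use the causal policy that serves band $(S_1,\dots,S_k)$ on slot $k\le n$. Link $(S_1,\dots,S_n)$ is served on all $n$ slots. In the maximum norm, $\overline X_n$ is therefore surely at distance at least $1-n/N$ from $\Gamma$. The proof of (4) finds a structure of this kind, with the correct exponent, inside an arbitrary infinite dimensional space.

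### B. Related work

Capacity regions for opportunistic scheduling go back to Tassiulas and Ephremides [2]. The model, assumptions, and definition of $\Gamma$ used here are those of [1].

For sums of random vectors, the role of Banach space geometry is classical. Beck [3] and Hoffmann-Jørgensen and Pisier [4] treat independent sums, and Pisier [5] treats martingales. James [6] characterizes superreflexivity by dyadic trees. The book [7] covers these topics. Martingale type also determines the regret exponent in online convex optimization [8]. The band example is related to the use of thresholds to separate i.i.d. uniform laws from martingale uniform laws [9]. As explained above, a lower bound on martingale averages does not itself bound the distance to $\Gamma$.

The noncausal problem is related to laws of large numbers for random sets. Artstein and Vitale [10] prove Hausdorff convergence for i.i.d. compact sets in finite dimensions. Artstein and Hansen [11] treat compact sets in Banach spaces. Failure in infinite dimensions is not new in itself. Kadets and Zavarzina [12, Theorem 3.4], building on work of Artstein and Kadets, obtain it in every infinite dimensional space. They use phases of geometrically growing length and independent sets with different expectations. They ask whether a common expectation, possibly compact or small, restores the law. Section V-C shows that it does not. These works on random sets place no causality constraint on the selections. We know of no earlier characterization, or matching exponent, for causal selections.

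Several tools in the proofs are borrowed. Lemma 4 is a standard value function argument, close to those of Rakhlin and Sridharan [13]. Working at a nearly extremal scale is an idea from the theorem of Maurey and Pisier [14]. Conditionally independent copies of martingale increments come from decoupling [15]. The last step of Proposition 1 is the usual argument for unconditionality of weakly null spreading sequences, which goes back to Brunel and Sucheston. The phases in Section IV-C are separated by Mazur's construction of basic sequences [16].

## II. Preliminaries

### A. Terminology

Throughout, $E$ is a nonzero real separable Banach space with its Borel sigma algebra. Its closed unit ball is $B_E$ and its dual is $E^*$. Expectations of vectors are Bochner integrals. Lebesgue measure on $[0,1]$ is $\mu$. We write $[N]=\{1,\dots,N\}$ and $t^+=\max(t,0)$.

Fix $p\in[1,2]$, and let $r_1,r_2,\dots$ be independent fair signs. The space $E$ has *type $p$* with constant $T$ if

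$$\mathbb E\Big\|\sum_ir_ix_i\Big\|^p\le T^p\sum_i\|x_i\|^p$$

for every finite sequence $(x_i)$ in $E$. It has *martingale type $p$* with constant $T$ if

$$\mathbb E\Big\|\sum_iD_i\Big\|^p\le T^p\sum_i\mathbb E\|D_i\|^p$$

for every finite martingale difference sequence $(D_i)$. Our martingale difference sequences always have $\mathbb ED_1=0$.

Let $p_R$ and $p_M$ be the suprema of the respective values of $p$. Define

$$\beta=1/p_R,\qquad\alpha=1/p_M,\qquad\text{so that}\quad\tfrac12\le\beta\le\alpha\le1.$$

The space has *nontrivial type*, or is *B-convex*, if $p_R>1$. It is *superreflexive* if it has an equivalent uniformly convex norm.

Both kinds of type pass to subspaces, isomorphic copies, and finite direct sums. Finite dimensional spaces have both kinds for every $p\le 2$. Hence, if $E$ is infinite dimensional, every closed subspace of finite codimension has the same $\alpha$ and $\beta$ as $E$.

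Define

$$m_n=\sup\mathbb E\|D_1+\dots+D_n\|,$$

where the supremum is over martingale difference sequences that take finitely many values, all in $B_E$. The sequence $(m_n)$ is positive, nondecreasing, and subadditive.

### B. Standard results

**Lemma 1.** Let $E$ be infinite dimensional and let $p=p_R$. For every $d\in\mathbb N$ there is a linear map $Q:\ell_p^d\to E$ such that $\frac12\|z\|\le\|Qz\|\le\|z\|$ for all $z$. [This is the Maurey–Pisier theorem [14]; see also Chapter 13 of [17].]

**Lemma 2.**

a) $E$ is superreflexive if and only if $p_M>1$.

b) If $\frac12\le a<1$ and $\sup_nm_n/n^a<\infty$, then $p_M\ge1/a$.

[These are results of Pisier [5]. For part (b), see also Section 4 of [8] and Theorem 5 of [13].]

**Lemma 3.** Let $(\Omega,\mathcal F,P)$ be a complete probability space and let $G\in\mathcal F\otimes\mathcal B(E)$. The projection of $G$ onto $\Omega$ belongs to $\mathcal F$. There is a measurable function on this projection whose graph lies in $G$. [See Theorems III.22 and III.23 of [18].]

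## III. Construction of trees from martingales

The first lemma shows that the norm of a martingale rarely exceeds $m_n$ by much more than $\sqrt n$.

**Lemma 4.** Let $D_1,\dots,D_n$ be any martingale difference sequence in $B_E$, and put $M_i=D_1+\dots+D_i$. Then $\mathbb E\|M_n\|\le m_n$, and

$$\mathbb E(\|M_n\|-m_n)^+\le2\sqrt n,\qquad P[\|M_n\|>m_n+t]\le e^{-t^2/(8n)}\quad\forall t>0.$$

*Proof.* Let $V_i(x)$ be the supremum of $\mathbb E\|x+D'_1+\dots+D'_i\|$ over finitely valued martingale difference sequences in $B_E$. Each $V_i$ is 1-Lipschitz, $V_0(x)=\|x\|$, and $V_n(0)=m_n$. Every mean zero random vector $D$ in $B_E$ satisfies

$$\mathbb EV_{i-1}(x+D)\le V_i(x).\tag{5}$$

For finitely valued $D$, this follows by appending a nearly optimal sequence to each value of $D$. A general $D$ is an $L^1$ limit of its conditional expectations on finite partitions, so (5) follows from the Lipschitz property.

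Let $(\mathcal F_i)$ be the filtration of the given martingale, and define

$$\xi_i=V_{n-i}(M_i)-\mathbb E[V_{n-i}(M_i)\mid\mathcal F_{i-1}].$$

Both terms are within 1 of $V_{n-i}(M_{i-1})$. Thus $(\xi_i)$ is a real martingale difference sequence with $|\xi_i|\le2$. Applying (5) to the conditional distribution of $D_i$ gives $V_{n-i}(M_i)\le V_{n-i+1}(M_{i-1})+\xi_i$. Summing yields

$$\|M_n\|\le m_n+\sum_{i=1}^n\xi_i\quad\text{almost surely.}$$

The claims follow from $\mathbb E\sum\xi_i=0$, the bound $\mathbb E(\sum\xi_i)^2\le4n$, and the Azuma–Hoeffding inequality. ∎

**Lemma 5.** Let $E$ be infinite dimensional and let $I_1,\dots,I_n$ be disjoint nonempty finite sets. There are vectors $x_i\in B_E$, for $i\in\bigcup_\ell I_\ell$, such that:

a) $\|x_{i_1}+\dots+x_{i_n}\|\ge\frac12n^\beta$ whenever $i_\ell\in I_\ell$ for all $\ell$.

b) $\|\sum_{i\in I}x_i\|\le\sqrt{|I|}$ whenever $I\subseteq I_\ell$ for some $\ell$.

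*Proof.* Let $p=p_R$. Form the $\ell_p$-sum of the $n$ spaces $L_p(\{-1,1\}^{I_\ell})$, each with uniform probability. This sum is isometric to some $\ell_p^d$. For $i\in I_\ell$, let $z_i$ be the $i$th coordinate function in the $\ell$th summand. Then $\|z_i\|=1$ and $\|z_{i_1}+\dots+z_{i_n}\|=n^{1/p}$. Since $p\le2$, we also have $\|\sum_{i\in I}z_i\|\le\sqrt{|I|}$ for $I\subseteq I_\ell$. Take $x_i=Qz_i$ with $Q$ from Lemma 1. ∎

The next proposition replaces $\beta$ by $\alpha$. To allow this, the vectors used at each step depend on the earlier steps. For a word $b$, write $b|\ell$ for its prefix of length $\ell$.

**Proposition 1.** Let $E$ be infinite dimensional. There are constants $c\ge1$ and $\rho\in[\frac12,1)$, depending only on $E$, with the following property. For every $n\in\mathbb N$ and every nonempty finite alphabet $A$, there are vectors $x_h\in B_E$, indexed by the words $h\in A^1\cup\dots\cup A^n$, such that:

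a) $\|\sum_{\ell=1}^nx_{b|\ell}\|\ge\frac12n^\alpha$ for every $b\in A^n$.

b) $\|\sum_{h\in I}x_h\|\le c|I|^\rho$ for every $\ell\in[n]$ and every $I\subseteq A^\ell$.

*Proof.* If $\alpha=\beta$, use Lemma 5 with $I_\ell=A^\ell$, and take $c=1$ and $\rho=\frac12$.

Suppose $\alpha>\beta$. Then $\alpha>\frac12$ and $\beta<1$. In particular, $E$ has some type $p>1$ with some constant $T$. Set $\rho=1/p$ and $c=2T+2$. Lemma 5 covers $n=1$, so fix $n\ge2$. Choose $a\in(\frac12,\alpha)$ such that $n^a\ge\frac9{10}n^\alpha$.

*Step 1: Choice of scale.* By Lemma 2(b), the ratio $m_L/L^a$ is unbounded. Define $g(i)=m_{n^i}/n^{ia}$. For $n^{i-1}\le L\le n^i$ we have $m_L/L^a\le n^ag(i)$, so $g$ is also unbounded. Hence infinitely many $i$ satisfy $g(i+1)\ge\max\{1,g(i)\}$. For the corresponding values $L=n^i$,

$$m_{nL}\ge n^am_L,\qquad m_L\ge\frac{m_{nL}}n\ge\frac{(nL)^a}n.\tag{6}$$

We use only these values of $L$. Since $a>\frac12$, the quantity $\zeta_L=\sqrt L/m_L$ tends to 0 along them.

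*Step 2: A random tree.* Choose a finitely valued martingale difference sequence $D_1,\dots,D_{nL}$ in $B_E$ whose sum $M$ satisfies $\mathbb E\|M\|\ge m_{nL}-1$. Divide it into $n$ consecutive blocks $\Delta^{(1)},\dots,\Delta^{(n)}$, each a list of $L$ vectors.

Assign a random block $\Delta_h$ to every word $h$, one level at a time. Given all blocks on levels below $\ell$, draw the blocks $(\Delta_h)_{h\in A^\ell}$ independently. Give $\Delta_h$ the conditional distribution of $\Delta^{(\ell)}$ given

$$(\Delta^{(1)},\dots,\Delta^{(\ell-1)})=(\Delta_{h|1},\dots,\Delta_{h|(\ell-1)}).$$

This construction has two properties:

- The blocks along any branch $b\in A^n$ have the joint distribution of the original blocks.
- Given all lower levels and all other blocks on its own level, the entries of $\Delta_h$ form a martingale difference sequence in $B_E$.

Let $Z_h$ be the sum of the entries of $\Delta_h$, divided by $m_L$. For $I\subseteq A^\ell$, write $Z_I=\sum_{h\in I}Z_h$. Choose $f_I\in B_{E^*}$, as a function of $Z_I$ alone, such that $f_I(Z_I)=\|Z_I\|$. All these random objects take finitely many values.

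*Step 3: Selection of one outcome.* Lemma 4 gives

$$\mathbb E(\|Z_h\|-1)^+\le2\zeta_L.\tag{7}$$

The same lemma and the choice of $M$ give

$$\mathbb E(m_{nL}-\|M\|)^+=\mathbb E(\|M\|-m_{nL})^++m_{nL}-\mathbb E\|M\|\le3\sqrt{nL}.$$

By (6) and the first property in Step 2, each branch $b$ therefore satisfies

$$\mathbb E\Big(n^a-\Big\|\sum_{\ell=1}^nZ_{b|\ell}\Big\|\Big)^+\le3\sqrt n\,\zeta_L.\tag{8}$$

Now let $I\subseteq A^\ell$ and $h\in A^\ell\setminus I$. Condition as in the second property. This fixes $f_I$, and $m_Lf_I(Z_h)$ becomes a sum of $L$ real martingale differences bounded by 1. Its conditional second moment is at most $L$, so

$$\mathbb E|f_I(Z_h)|\le\zeta_L.\tag{9}$$

The number of random variables in (7)–(9) depends on $n$ and $A$, but not on $L$. By Markov's inequality and a union bound, for sufficiently large $L$ there is an outcome on which

$$\|Z_h\|\le\tfrac32,\qquad\Big\|\sum_{\ell=1}^nZ_{b|\ell}\Big\|\ge\tfrac34n^\alpha,\qquad\sum_{h'\in A^\ell\setminus I}|f_I(Z_{h'})|\le1\tag{10}$$

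for all words $h$, branches $b$, levels $\ell$, and sets $I\subseteq A^\ell$. Fix this outcome and define $x_h=\frac23Z_h$. Then $x_h\in B_E$ and part (a) holds.

*Step 4: Sums within a level.* Fix a nonempty $I\subseteq A^\ell$, and partition it into sets $I_+$ and $I_-$. By (10),

$$\|Z_{I_+}\|=f_{I_+}(Z_{I_+}-Z_{I_-})+f_{I_+}(Z_{I_-})\le\|Z_{I_+}-Z_{I_-}\|+1.$$

The same bound holds for $\|Z_{I_-}\|$. Consequently, for every choice of signs $(r_h)_{h\in I}$,

$$\Big\|\sum_{h\in I}x_h\Big\|\le2\Big\|\sum_{h\in I}r_hx_h\Big\|+2.$$

Average over the signs and apply type $p$. The left side is then at most $2T|I|^{1/p}+2\le c|I|^\rho$. This proves part (b). ∎

## IV. Opportunistic scheduling

A *system in $E$* consists of a probability space $(\Omega_S,\mathcal F_S,\lambda)$ and option sets $C(s)\subseteq E$, for $s\in\Omega_S$, that satisfy three assumptions. These are the assumptions of [1], with the bound normalized to 1.

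**Assumption 1.** Some measurable function $\psi:\Omega_S\to E$ has $\psi(s)\in C(s)$ for every $s$.

**Assumption 2.** The set $\{(s,x):x\in C(s)\}$ belongs to $\mathcal F_S\otimes\mathcal B(E)$.

**Assumption 3.** $C(s)\subseteq B_E$ for every $s$.

The states $(S_k)_{k=1}^\infty$ are i.i.d. with distribution $\lambda$.

**Definition 1.** Let $U$ be uniform on $[0,1]$ and independent of $S_1$. The *rate region* $\Gamma$ consists of the vectors $\mathbb Ev(S_1,U)$, where $v:\Omega_S\times[0,1]\to E$ is measurable and $v(s,u)\in C(s)$ for all $(s,u)$.

The region is nonempty by Assumption 1. It is convex because $U$ can be used to mix two rules.

A *measurable policy* with information sets $J_k\ni k$ has the form

$$X_k=v_k((S_j)_{j\in J_k},R).$$

Here $R$ is a $[0,1]$-valued random variable independent of the states. Each $v_k$ is measurable, and its value lies in $C(s_k)$ for every argument. By Proposition 2 and the proof of Lemma 4 in [1], every sequence that satisfies (2) and surely has $X_k\in C(S_k)$ can be written this way. A policy is *deterministic* if it does not use $R$. Policies are measurable unless stated otherwise. Write

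$$d_k=\operatorname{dist}(\overline X_k,\overline\Gamma).$$

**Theorem 1.** Let $E$ be an infinite dimensional separable Banach space. Fix either the class of memoryless policies or the class with lookahead exponent $\theta\in[0,1]$. Define $\gamma$ by (3).

a) For every system in $E$, every policy in the class, and every $\delta>0$, we have $k^{\gamma-\delta}d_k\to0$ almost surely.

b) For every $\epsilon\in(0,1]$ there is a system in $E$ with states uniform on $[0,1]$, countable option sets, and compact $\overline\Gamma\subseteq\epsilon B_E$. This system has a deterministic policy in the class for which $d_k\ge\frac1{100}k^{-\gamma}$ for every $k\in\mathbb N$ and every state sequence.

### A. Upper bounds

**Proposition 2.** Fix a system in $E$.

a) Suppose $E$ has type $p$ with constant $T$, and put $\kappa=1-1/p$. Every memoryless policy has $\mathbb Ed_k\le2Tk^{-\kappa}$.

b) Suppose $E$ has martingale type $p$ with constant $T$, and put $\kappa=(1-\theta)(1-1/p)$. Every policy with lookahead exponent $\theta$ has $\mathbb Ed_k\le4Tk^{-\kappa}$.

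In both cases, $d_k=O(k^{-\kappa}\sqrt{\log k})$ almost surely.

*Proof.* By conditioning on $R$, it suffices to treat deterministic policies.

For (a), the $X_i$ are independent and $\mathbb EX_i\in\Gamma$. Hence $kd_k\le W_k$, where $W_k=\|\sum_{i\le k}(X_i-\mathbb EX_i)\|$. Symmetrization gives

$$\mathbb EW_k\le2\,\mathbb E\Big\|\sum_{i\le k}r_iX_i\Big\|\le2Tk^{1/p}.$$

Changing one $X_i$ changes $W_k$ by at most 2. The bounded differences inequality gives $P[W_k>\mathbb EW_k+2\sqrt{k\log k}]\le k^{-2}$. The Borel–Cantelli lemma finishes this case.

For (b), put $\mathcal F_i=\sigma(S_1,\dots,S_i)$ and $y_i=\mathbb E[X_i\mid\mathcal F_{i-1}]$. If all states other than $S_i$ are held fixed, the integral of $X_i$ over $S_i$ belongs to $\Gamma$. Integrating over the future states shows that $y_i\in\overline\Gamma$. By convexity,

$$kd_k\le\Big\|\sum_{i\le k}(X_i-y_i)\Big\|.$$

Fix $k$, and let $w=\lfloor k^\theta\rfloor$ and $n=\lceil k/w\rceil$. Then $k^{1-\theta}\le n\le2k/w$. For $i\le k$, the vector $(X_i-y_i)/2$ lies in $B_E$, is $\mathcal F_{i+w-1}$-measurable, and has mean zero given $\mathcal F_{i-1}$. Splitting the indices by their residue modulo $w$ therefore gives $w$ martingale difference sequences. Pad each with zeros to length $n$.

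Martingale type gives $m_n\le Tn^{1/p}$. By Lemma 4,

$$\mathbb Ed_k\le\frac{2w}km_n\le4Tn^{1/p-1}\le4Tk^{-\kappa}.$$

For $k\ge2$, apply the tail bound in Lemma 4 with $t=\sqrt{24n\log k}$ to each of the $w\le k$ sequences. With probability at least $1-k^{-2}$,

$$d_k\le\frac{2w}k(m_n+t)\le4\big(T+\sqrt{24\log k}\big)k^{-\kappa}.$$

The Borel–Cantelli lemma again applies. ∎

Part (a) of Theorem 1 follows by taking an admissible $p$ sufficiently close to $p_R$ or $p_M$. When the relevant supremum is attained, Proposition 2 and Theorem 1(b) determine the worst case value of $\mathbb Ed_k$ up to a constant factor.

### B. A lower bound over a finite horizon

In the next lemma, $G_h$ is the set of states in which option $x_h$ is available.

**Lemma 6.** Let $E$ be infinite dimensional. Fix $n,w\in\mathbb N$ and $\eta>0$. There are a finite set $H$, vectors $x_h\in B_E$ and Borel sets $G_h\subseteq[0,1]$ for $h\in H$, and Borel maps $h_t:[0,1]^{nw}\to H$ for $t\in[nw]$, such that:

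a) $\|\sum_hq_hx_h\|\le\eta$ whenever $0\le q_h\le\mu(G_h)$ for all $h$ and $\sum_hq_h\le1$.

b) For every $s\in[0,1]^{nw}$ we have $s_t\in G_{h_t(s)}$. The map $h_t$ uses only coordinates $s_i$ with $i\le t+w-1$.

c) $\|\sum_{t=1}^{nw}x_{h_t(s)}\|\ge\frac12wn^\alpha$ for every $s\in[0,1]^{nw}$.

If $w=1$ and $\alpha$ is replaced by $\beta$ in (c), each $h_t$ can be chosen to depend only on $s_t$.

*Proof.* Take $c$ and $\rho$ from Proposition 1. Choose $K\in\mathbb N$ such that $ncK^{\rho-1}\le\eta$. Partition $[0,1]$ into $Kw$ intervals of equal length, and let $\pi(u)\in[Kw]$ be the index of the interval containing $u$.

Apply Proposition 1 with the alphabet $A=[Kw]^w$, and let $H=A^1\cup\dots\cup A^n$. The last letter of a word $h$ is a list of $w$ interval indices. Let $G_h$ be the union of those intervals. Then $\mu(G_h)\le1/K$.

To prove (a), fix a level $\ell$. The vector $(q_h)_{h\in A^\ell}$ belongs to the polytope

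$$\Big\{q\in[0,1/K]^{A^\ell}:\sum_hq_h\le1\Big\}.$$

Since $K$ is an integer, the vertices of this polytope are the vectors $K^{-1}1_I$ with $I\subseteq A^\ell$ and $|I|\le K$. Proposition 1(b) and convexity of the norm give $\|\sum_{h\in A^\ell}q_hx_h\|\le cK^{\rho-1}$. Summing over the $n$ levels proves (a).

Divide $s\in[0,1]^{nw}$ into $n$ consecutive frames of length $w$. Applying $\pi$ to each coordinate turns these frames into the letters of a word $b\in A^n$. For every slot $t$ in frame $\ell$, set $h_t(s)=b|\ell$. This uses only the states up to the end of that frame, and $\pi(s_t)$ occurs in the last letter of $b|\ell$. Thus (b) holds. The sum of the decisions is $w\sum_\ell x_{b|\ell}$, so Proposition 1(a) gives (c).

For the last claim, take $w=1$ and choose $K$ with $n/\sqrt K\le\eta$. Apply Lemma 5 with $I_\ell=\{\ell\}\times[K]$, and let $H=[n]\times[K]$. Set $G_{(\ell,i)}=\pi^{-1}(i)$ and $h_t(s)=(t,\pi(s_t))$. The same polytope argument proves (a), and Lemma 5(a) proves (c). ∎

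### C. A lower bound for all times

*Proof (Part (b) of Theorem 1).* We treat lookahead exponent $\theta$. For memoryless policies, use the same proof with $\theta=0$, with $\beta$ in place of $\alpha$, and with the last claim of Lemma 6.

For $j\ge0$, let *phase $j$* consist of slots $2^j,\dots,2^{j+1}-1$. Define

$$w_j=2^{\lfloor\theta j\rfloor},\qquad n_j=2^j/w_j,\qquad\eta_j=\epsilon\,2^{-j-7}.$$

*Step 1: Separation of the phases.* Start with $\Phi_0=\emptyset$. Given a finite set $\Phi_j\subseteq B_{E^*}$, consider the subspace of $E$ on which every functional in $\Phi_j$ vanishes. It is closed and has finite codimension, so it has the same $\alpha$ and $\beta$ as $E$. Apply Lemma 6 in this subspace with parameters $n_j,w_j,\eta_j$. Call the resulting index set $H_j$, and let $E_j$ be the span of $\{x_h:h\in H_j\}$.

The space $E_0+\dots+E_j$ is finite dimensional. We can therefore choose a finite set $\Phi_{j+1}\subseteq B_{E^*}$ that contains $\Phi_j$ and satisfies

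$$\max_{f\in\Phi_{j+1}}|f(z)|\ge\tfrac12\|z\|\quad\forall z\in E_0+\dots+E_j.$$

Every functional in $\Phi_{j+1}$ vanishes on $E_i$ for all $i>j$. Hence any convergent series $z=\sum_iz_i$ with $z_i\in E_i$ has $\|z_0+\dots+z_j\|\le2\|z\|$. Subtracting consecutive partial sums gives

$$\|z_j\|\le4\|z\|\quad\forall j\ge0.\tag{11}$$

*Step 2: The system.* Let $H$ be the disjoint union of the sets $H_j$. Use states uniform on $[0,1]$, and define

$$C(s)=\{0\}\cup\{x_h:h\in H,\ s\in G_h\}.$$

Assumption 1 holds with $\psi=0$. The graph of $C$ is a countable union of measurable rectangles, which gives Assumption 2. Assumption 3 holds because every $x_h$ lies in $B_E$.

Let $v$ be a function as in Definition 1, and fix an enumeration of $H$. Label $(s,u)$ with the first $h$ for which $s\in G_h$ and $v(s,u)=x_h$. If no such $h$ exists, then $v(s,u)=0$. Let $q_h$ be the probability that $(S_1,U)$ has label $h$. Then $q_h\le\mu(G_h)$, $\sum_hq_h\le1$, and $\mathbb Ev(S_1,U)=\sum_hq_hx_h$. Lemma 6(a) shows that this expectation belongs to

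$$\mathcal Y=\Big\{\sum_{j\ge0}y_j:\ y_j\in E_j,\ \|y_j\|\le\eta_j\Big\}.$$

The series converge uniformly, so $\mathcal Y$ is a continuous image of a product of compact balls. Thus $\mathcal Y$ is compact and $\overline\Gamma\subseteq\mathcal Y\subseteq\epsilon B_E$.

*Step 3: The policy.* During phase $j$, apply the maps $h_t$ of that phase to the states of that phase, and choose the corresponding vectors. These choices are feasible by Lemma 6(b). If $k$ is in phase $j$, then $w_j\le\lfloor k^\theta\rfloor$. The policy therefore has lookahead exponent $\theta$. Let $Y_j\in E_j$ be the sum of its decisions in phase $j$. For every state sequence, Lemma 6(c) gives

$$\|Y_j\|\ge\tfrac12w_jn_j^\alpha=2^{j-1}n_j^{\alpha-1}.$$

*Step 4: The distance.* Fix $k\in\mathbb N$, and let $j$ be the last phase completed by the end of slot $k$. Then $2^j\le k<2^{j+2}$ and $n_j\le2k^{1-\theta}$. Since $0\le1-\alpha\le\frac12$,

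$$\frac{\|Y_j\|}k\ge\frac{k^{-\gamma}}{8\sqrt2}\ge\frac{k^{-\gamma}}{12},\qquad\eta_j\le\frac1{32k}\le\frac{k^{-\gamma}}{32}.$$

Take any $y=\sum_iy_i\in\mathcal Y$. Grouping decisions by phase expresses $\overline X_k-y$ as a series whose term in $E_j$ is $Y_j/k-y_j$. By (11),

$$\|\overline X_k-y\|\ge\frac14\Big(\frac1{12}-\frac1{32}\Big)k^{-\gamma}\ge\frac{k^{-\gamma}}{100}\quad\forall y\in\mathcal Y.\tag{12}$$

Since $\overline\Gamma\subseteq\mathcal Y$, this proves the bound. ∎

### D. Spaces in which the capacity theorem holds

The finite dimensional case is a one-sided form of the law of Artstein and Vitale [10]. We include a proof under the present assumptions.

**Lemma 7.** Fix a system in a finite dimensional space $E$. Outside one null set of state sequences, every sequence of choices $x_i\in C(S_i)$ satisfies $\operatorname{dist}(\frac1k\sum_{i\le k}x_i,\overline\Gamma)\to0$.

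*Proof.* For $f\in E^*$, define $\phi_f(s)=\sup_{x\in C(s)}f(x)$. By Assumption 2 and Lemma 3, $\phi_f$ is measurable for the completion of $\lambda$. For each $\delta>0$, the same lemma provides a selection $v(s)\in C(s)$ that is measurable for this completion and satisfies $f(v(s))>\phi_f(s)-\delta$. Replacing $v$ by $\psi$ on a suitable null set in $\mathcal F_S$ makes it $\mathcal F_S$-measurable. Therefore

$$\int\phi_f\,d\lambda\le\sup_{y\in\Gamma}f(y).$$

Apply the scalar strong law to $(\phi_f(S_i))_i$ for each $f$ in a countable dense subset of $E^*$. Outside the resulting null set, any limit point $x$ of any sequence of averages satisfies $f(x)\le\sup_\Gamma f$ for these $f$. By continuity this holds for all $f$, and separation gives $x\in\overline\Gamma$. Compactness of $B_E$ completes the proof. ∎

**Corollary 1.** Let $E$ be a separable Banach space. Conclusion (1) holds for all systems in $E$ and:

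a) all memoryless policies, if and only if $E$ has nontrivial type;

b) all causal policies, if and only if $E$ is superreflexive;

c) all measurable policies, causal or not, if and only if $E$ is finite dimensional.

*Proof.* Lemma 7 covers finite dimensional spaces. In infinite dimensions, Theorem 1 shows that (1) holds throughout a policy class exactly when its exponent $\gamma$ is positive. This gives (a). With $\theta=0$ and Lemma 2(a), it gives (b). With $\theta=1$ the exponent is always zero, which gives (c). ∎

## V. Counter-examples

### A. Memory can destroy convergence

James [19] constructs a nonreflexive Banach space of type 2. Let $E$ be a separable nonreflexive closed subspace of it. Then $p_R=2$, and $p_M=1$ because superreflexive spaces are reflexive.

By Proposition 2, every memoryless policy in every system in $E$ has $\mathbb Ed_k=O(k^{-1/2})$. By Theorem 1, some system in $E$ has a deterministic causal policy with $d_k\ge1/100$ for all $k$, surely. Thus remembering past states can prevent convergence altogether, even though those states are independent of the present and future ones.

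### B. Nonmeasurable policies

The nonmeasurable policy in Section V-A of [1] outperforms the measurable policies surely, but its system violates Assumption 2. Lemma 7 shows that this violation is necessary in finite dimensions. In infinite dimensions a weaker form of the phenomenon occurs under all three assumptions.

**Corollary 2.** Every infinite dimensional separable Banach space has a system with states uniform on $[0,1]$ and a causal deterministic rule, not required to be measurable, with the following property. The set of state sequences on which $d_k\ge1/100$ for all $k$ has outer measure 1 in $[0,1]^{\mathbb N}$.

*Proof.* Use the system and policy of Theorem 1(b) with $\theta=1$. We apply a standard transfinite construction that goes back to Sierpiński. List the Borel subsets of $[0,1]^{\mathbb N}$ of positive measure as $(F_\xi)_{\xi<\mathfrak c}$, where $\mathfrak c$ is the cardinality of the continuum. By Fubini's theorem, the projection of each $F_\xi$ onto the first coordinate contains a Borel set of positive measure. It therefore has cardinality $\mathfrak c$. Recursively choose $\omega^\xi\in F_\xi$ with distinct first coordinates. The set of chosen sequences has outer measure 1.

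On slot $k$, the observed states form a prefix of at most one $\omega^\xi$. If there is such a sequence, make the decision that the lookahead policy makes on slot $k$ of $\omega^\xi$. Otherwise choose 0. This rule is causal and feasible, and it agrees with the lookahead policy on every $\omega^\xi$. ∎

If the space is superreflexive, every measurable causal policy for the same system satisfies (1). The rule above is then necessarily nonmeasurable.

### C. Random sets with a common compact expectation

Kadets and Zavarzina [12] consider uniformly bounded independent random convex sets with a common expectation $\Lambda$ in a B-convex space. They pose three problems:

- Problem 7.4 asks whether the Minkowski averages converge to $\Lambda$ in Hausdorff distance, almost surely.
- Problem 7.5 asks the same when $\Lambda$ is compact.
- Problem 7.6 asks whether, for sets in the unit ball, a sufficiently small $\Lambda$ forces the averages to be eventually small, almost surely.

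The next corollary answers all three negatively, already in Hilbert space. The expectation of a random convex set with finitely many values is the Minkowski sum of those values, weighted by their probabilities.

**Corollary 3.** Let $E$ be an infinite dimensional separable Banach space and let $\epsilon\in(0,1]$. There are independent random compact convex sets $\Psi_k\subseteq B_E$, each with finitely many values, whose common expectation $\Lambda$ is compact and satisfies $0\in\Lambda\subseteq\epsilon B_E$. For every $k$ and every outcome, $\frac1k\sum_{i\le k}\Psi_i$ contains a point at distance at least $1/200$ from $\Lambda$.

*Proof.* Use the construction in Section IV-C with $\theta=1$. Define

$$P_j(s)=\operatorname{conv}\big(\{0\}\cup\{x_h:h\in H_j,\ s\in G_h\}\big),\qquad\Lambda_j=\mathbb EP_j(S_1).$$

The map $P_j$ is constant on each atom of the finite partition generated by $(G_h)_{h\in H_j}$. Hence $\Lambda_j$ is a polytope containing 0. Each of its points has the form $\sum_{h\in H_j}q_hx_h$ with $0\le q_h\le\mu(G_h)$ and $\sum_hq_h\le1$. Lemma 6(a) gives $\Lambda_j\subseteq\eta_jB_{E_j}$.

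For $k$ in phase $j$, set

$$\Psi_k=\frac12\Big(P_j(S_k)+\sum_{i\ne j}\Lambda_i\Big),\qquad\Lambda=\frac12\sum_{i\ge0}\Lambda_i.$$

These sets are compact and convex. We have $\Psi_k\subseteq B_E$ and $0\in\Lambda\subseteq\frac12\mathcal Y$. Each $\Psi_k$ is a finitely valued function of $S_k$ with expectation $\Lambda$, and these random sets are independent.

Since $0\in\Lambda_i$ for every $i$, the policy of Section IV-C has $\frac12X_k\in\Psi_k$. The Minkowski average therefore contains $\frac12\overline X_k$. Inequality (12) with $\gamma=0$ gives the stated distance. ∎

## VI. Conclusion

Among separable Banach spaces, the sample path capacity theorem of [1] extends to all systems and all causal measurable policies exactly when the space is superreflexive. In infinite dimensions, the worst case convergence exponent is determined by Rademacher type for memoryless policies and by martingale type for causal policies. A lookahead of about $k^\theta$ slots multiplies the causal exponent by $1-\theta$. Requiring a small compact rate region does not improve these exponents. The bounds on expected distance match up to constants when the supremum defining the relevant type is attained. When it is not attained, they leave a factor of $k^{o(1)}$ undetermined.
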